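# A sharp ascent threshold for dimension-free Pareto gap bounds in smooth convex multiobjective optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much a multiobjective method must be allowed to increase the objectives in order to approach Pareto optimality, as opposed to weak Pareto optimality, within a number of iterations independent of the dimension. The objectives are convex with Lipschitz gradients, and their mean has a bounded level set. A method may be randomized, receives derivatives of all orders at its iterates, and may search exactly along a number of directions independent of the dimension. Step $k$ may increase each objective by at most $\nu_k$, where $\{\nu_k\}$ is prescribed, nonincreasing and summable. For three or more objectives, we prove that a dimension-free iteration bound for Benson's Pareto gap exists if and only if $\sum_k\nu_k^{1/3}=\infty$. For two objectives, it exists if and only if every $\nu_k$ is positive. In particular, no monotone method in this model has such a bound, even from starting points at which all objectives can be improved by a fixed amount. The positive results are attained by a first-order method that solves exactly one convex subproblem in at most $m+2$ variables per iteration, where $m$ is the number of objectives.

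**Key words:** Multiobjective optimization; weakly Pareto solutions; nonmonotone descent; oracle complexity; subspace method

## 1. Introduction

Multiobjective optimization looks for points at which no objective can be improved without worsening another. These are the *Pareto optimal* solutions. A *weakly* Pareto optimal solution only rules out improving all the objectives together, so it may leave a large gain in one of them unclaimed.

Gradient-based methods fall into two groups. Scalarization methods (Miettinen 1999) reach Pareto optimal solutions, for instance by minimizing the mean of the objectives, but individual objectives may deteriorate along the way. Descent methods (Fliege and Svaiter 2000, Fliege et al. 2009) improve every objective at every step. Their rates in the convex case (Fliege et al. 2019, Hu et al. 2026, Wu et al. 2026) concern weak Pareto optimality, as does the accelerated rate of Tanabe et al. (2023). Between the two groups lie nonmonotone rules of the form

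$$f_i(x_{k+1})\le f_i(x_k)+\nu_k,\qquad i=1,\dots,m. \tag{1}$$

Summable tolerances bound the total deterioration of each objective and preserve the usual complexity bounds for criticality (Pinheiro and Grapiglia 2024).

The descent-direction-constrained method (Anonymous n.d.) is designed to avoid weakly Pareto solutions. It minimizes a model of one objective while forbidding the models of the others to increase. Remark 2 of that paper then drops the common descent test, citing numerical errors. This raises the question of whether the test could be restored, exactly or in the form (1), without losing the goal of Pareto optimality.

In this study, we answer the question for smooth convex problems and dimension-free guarantees. The exact test cannot be restored. With two objectives, arbitrarily small positive tolerances are enough. With three or more, nonincreasing summable tolerances are enough precisely when their cube roots are not summable. For $\nu_k$ proportional to $(k+1)^{-p}$, the best Pareto gap in $N$ iterations can be made $O(N^{p/3-1})$ if $1<p<3$ and $O(1/\log N)$ if $p=3$. If $p>3$ and $m\ge3$, its worst case over all dimensions does not tend to zero. The lower bound applies to methods that evaluate full derivatives only at their iterates, as specified in Definition 1.

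Two earlier lower bounds are closest to ours. Sampaio (2025) lifts hard scalar problems to obtain bounds for Pareto stationarity, which for convex objectives is weak Pareto optimality. Zhang et al. (2024) show that zero-respecting first-order methods cannot approximate the optimal value of a convex simple bilevel problem, whose solution is one prescribed Pareto point. We borrow from that line of work the idea that a long chain of hidden coordinates in one objective can control the attainable value of another. In our problem, however, any Pareto point is acceptable, and without (1) the gap can be reduced at rate $O(N^{-2})$. The new element is a construction in which two objectives take turns forcing each other down to their minimum values. To our knowledge, neither the obstruction for monotone methods nor the threshold has been obtained before.

Section 2 gives the model and the main theorem. Section 3 presents the method, and Section 4 proves its convergence. Section 5 constructs the worst-case examples. Section 6 concludes.

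## 2. Preliminary Results and Analysis

For $m\ge2$ and a starting point $x_0$, consider

$$\min_{x\in\mathbb R^n}\ F(x)=[f_1(x),\dots,f_m(x)]^{\mathrm T}. \tag{MOP}$$

Vector inequalities are componentwise, $\mathbf 1$ is the vector of ones, and $\|\cdot\|$ is the Euclidean norm. Write $S=\frac1m\sum_i f_i$.

**Assumption 1.** *Each $f_i$ is convex and has an $L$-Lipschitz gradient.*

**Assumption 2.** *The set $\Omega=\{x:S(x)\le S(x_0)\}$ lies in the closed ball $B[x_0,D]$.*

Let $\mathcal P(m,L,D)$ be the class of these problems in all dimensions. Since a minimizer of $S$ lies in $\Omega$,

$$S(x_0)-\min S\le LD^2/2. \tag{2}$$

Following Benson (1978), define the *Pareto gap*

$$g(x)=\max\{S(x)-S(y):F(y)\le F(x)\}.$$

The maximum is attained because $S$ has compact level sets, and $g(x)=0$ if and only if $x$ is Pareto optimal. As $g\le S-\min S$, the accelerated gradient method applied to $S$ gives $g(x_N)=O(LD^2/N^2)$ when (1) is not imposed (Nesterov 2018).

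**Remark 1.** *We use $g$ instead of the strict criticality of Anonymous (n.d.), because the latter can fail at Pareto optimal points. For $F(x)=(x^2,(x-1)^2)$, the point $0$ is Pareto optimal although $F'(0)=(0,-2)$. No result of that paper is used below.*

**Definition 1.** *At iteration $k$, a method receives the value of $F$ and all its existing derivatives at $x_k$. It then names at most $q_k$ vectors, one after another. After each, it receives the whole restriction of $F$ to*

$$x_0+\operatorname{span}\{\text{all vectors named so far}\}.$$

*It finally chooses $x_{k+1}$ in this affine space. The integers $q_k$ are arbitrary but independent of $n$. All choices are measurable functions of the information received and of a random seed.*

The definition covers steepest descent, Newton, quasi-Newton and conjugate gradient directions with Armijo, Wolfe or exact line searches. It also covers Algorithm 1 of Anonymous (n.d.). Trial points of a search are not required to satisfy (1).

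**Definition 2.** *A tolerance sequence is a nonnegative, nonincreasing, summable sequence $\nu=\{\nu_k\}_{k\ge0}$. We write*

$$r_k=\sum_{j\ge k}\nu_j,\qquad \eta=r_0.$$

*The sequence is sufficient for $\mathcal P(m,L,D)$ if, for every $\varepsilon>0$, there are a method and an integer $N$ with the following property. On every problem of the class, with probability at least $1/2$, (1) holds for all $k<N$ and $\min_{k\le N}g(x_k)\le\varepsilon$.*

**Theorem 1.** *Let $L,D>0$ and let $\nu$ be a tolerance sequence.*

1. *For $m=2$, $\nu$ is sufficient if and only if $\nu_k>0$ for all $k$.*
2. *For $m\ge3$, $\nu$ is sufficient if and only if $\sum_k\nu_k^{1/3}=\infty$.*

Theorems 2 and 3 prove sufficiency, and Theorem 4 proves necessity.

## 3. Ascent-constrained subspace method

Throughout Sections 3 and 4, Assumptions 1 and 2 hold and $\nu$ is a positive tolerance sequence. The method keeps an auxiliary vector $Z_k$ and searches along

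$$V_k=\operatorname{span}\{\nabla f_1(x_k),\dots,\nabla f_m(x_k),\ x_k-x_0,\ Z_k\}.$$

For one objective, searching along $x_k-x_0$ and a weighted sum of past gradients is an idea of Nemirovski; see Narkiss and Zibulevsky (2005) and Drori and Taylor (2020). We combine it with an $\varepsilon$-constraint subproblem and let $x_{k+1}$ solve

$$\min_{x\in x_k+V_k} S(x)\quad\text{s.t.}\quad f_i(x)\le f_i(x_k)+\nu_k,\quad i=1,\dots,m. \tag{3}$$

Problem (3) has a solution, and $x_k$ is a Slater point. Hence there is a KKT multiplier $\lambda^k\in\mathbb R^m_+$. Define

$$\mathcal L_k=S+\sum_i\lambda_i^kf_i,\qquad G_k=\nabla\mathcal L_k(x_{k+1}),\qquad \Lambda_k=\sum_i\lambda^k_i,\qquad \Delta_k=S(x_k)-S(x_{k+1}).$$

Since $x_k$ is feasible, $\Delta_k\ge0$ and all iterates lie in $\Omega$. We use two rules for updating $Z_k$.

*Case I.* Suppose $\sum_k\nu_k^{1/3}=\infty$. Use the weights $\alpha_k=\nu_k^{2/3}/(\Delta_k+\nu_k)$. Define restart times by $k_0=0$ and by letting $k_{t+1}$ be the least index with $\sum_{k_t\le k<k_{t+1}}\nu_k^{1/3}\ge\eta^{1/3}$. Because $\nu_k\le\eta$,

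$$\eta^{1/3}\le\sum_{k_t\le k<k_{t+1}}\nu_k^{1/3}\le2\eta^{1/3}. \tag{4}$$

*Case II.* Suppose $m=2$. Use the weights $\alpha_k=1/(1+\Lambda_k)$ and no restarts.

**Algorithm 1** Ascent-constrained subspace method

**Initialization.** Choose the rule of Case I or Case II. Set $Z_0=0$ and $k=0$.

**Main loop**

(a) Solve (3) for $x_{k+1}$ and $\lambda^k$, breaking ties by least norm.

(b) If $k+1$ is a restart time, set $Z_{k+1}=0$. Otherwise set $Z_{k+1}=Z_k+\alpha_kG_k$.

(c) Set $k:=k+1$ and return to (a).

The algorithm satisfies (1) and uses neither $L$ nor $D$. It fits Definition 1 with $q_k=m$, since $V_k$ lies in the span of the gradients computed so far.

**Lemma 1.** *The vector $G_k$ is orthogonal to $V_k$, and*

$$\|\nabla\mathcal L_k(x_k)\|^2+\|G_k\|^2\le2L(1+\Lambda_k)(\Delta_k-\nu_k\Lambda_k). \tag{5}$$

*Moreover, for every $y\in\mathbb R^n$,*

$$G_k^{\mathrm T}(x_0-y)\ge S(x_{k+1})-S(y)+(\lambda^k)^{\mathrm T}\big(F(x_{k+1})-F(y)\big). \tag{6}$$

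**Proof:** Orthogonality is the KKT stationarity condition. Complementarity gives $\mathcal L_k(x_k)-\mathcal L_k(x_{k+1})=\Delta_k-\nu_k\Lambda_k$. The function $\mathcal L_k$ is convex with an $L(1+\Lambda_k)$-Lipschitz gradient, so by Nesterov (2018, Theorem 2.1.5),

$$\mathcal L_k(x_k)-\mathcal L_k(x_{k+1})\ge G_k^{\mathrm T}(x_k-x_{k+1})+\frac{\|\nabla\mathcal L_k(x_k)-G_k\|^2}{2L(1+\Lambda_k)}.$$

Both $x_k-x_{k+1}$ and $\nabla\mathcal L_k(x_k)$ lie in $V_k$, which gives (5). Also $x_{k+1}-x_0\in V_k$, so

$$G_k^{\mathrm T}(x_0-y)=G_k^{\mathrm T}(x_{k+1}-y)\ge\mathcal L_k(x_{k+1})-\mathcal L_k(y).$$

This is (6). □

## 4. Convergence Analysis

### 4.1. Any number of objectives

In Case I, put

$$c=1+\sqrt{\frac{LD^2}{2\eta}},\qquad E_t=\sum_{k_{t-1}\le k<k_t}(\Delta_k+\nu_k)\quad(t\ge1).$$

By (2), $\sum_tE_t\le\eta+LD^2/2$.

**Lemma 2.** *Let $t\ge1$, $b=k_t$ and $\rho\ge0$. If $y\in\Omega$ and $F(y)\le F(x_b)+\rho\mathbf 1$, then*

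$$S(x_b)-S(y)\le E_t\Big(c+\frac{\rho}{\eta^{1/3}\nu_b^{2/3}}\Big).$$

**Proof:** All sums run over $k_{t-1}\le k<b$. Let $A=\sum\nu_k^{1/3}$. Inequality (5) gives $\nu_k\Lambda_k\le\Delta_k$. The nonnegative numbers $\nu_k(1+\Lambda_k)$ and $\Delta_k-\nu_k\Lambda_k$ add up to $\Delta_k+\nu_k$, so (5) also gives $\|G_k\|^2\le L(\Delta_k+\nu_k)^2/(2\nu_k)$. Therefore

$$\alpha_k\Lambda_k\le\nu_k^{-1/3},\qquad \alpha_k^2\|G_k\|^2\le\tfrac L2\nu_k^{1/3}.$$

Each $G_k$ is orthogonal to the partial sum $Z_k$. Hence $\|\sum\alpha_kG_k\|^2\le LA/2$.

By (1) and the monotonicity of $\nu$, we have $F(x_b)\le F(x_{k+1})+\nu_k^{2/3}A\,\mathbf 1$. Thus (6) yields

$$G_k^{\mathrm T}(x_0-y)\ge S(x_b)-S(y)-\Lambda_k(\nu_k^{2/3}A+\rho).$$

Multiply by $\alpha_k$ and sum. Using $\sum\nu_k^{-1/3}\le A/\nu_b^{2/3}$, we obtain

$$\big(S(x_b)-S(y)\big)\sum\alpha_k\le D\sqrt{LA/2}+A^2+\rho A/\nu_b^{2/3}.$$

The Cauchy–Schwarz inequality gives $\sum\alpha_k\ge A^2/E_t$. The claim follows from $A\ge\eta^{1/3}$. □

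**Theorem 2.** *Suppose $\sum_k\nu_k^{1/3}=\infty$, and run Algorithm 1 with the rule of Case I. For every $N\ge k_1$,*

$$\min_{k\le N}g(x_k)\le\frac{3c\,\eta^{1/3}(\eta+LD^2/2)}{\sum_{k<N}\nu_k^{1/3}}. \tag{7}$$

*Furthermore, every accumulation point of $\{x_k\}$ is Pareto optimal.*

**Proof:** Lemma 2 with $\rho=0$ gives $g(x_{k_t})\le cE_t$. If $k_t\le N<k_{t+1}$ with $t\ge1$, the left side of (7) is therefore at most $c(\eta+LD^2/2)/t$. By (4) and the definition of $k_{t+1}$,

$$\sum_{k<N}\nu_k^{1/3}\le(2t+1)\eta^{1/3}\le3t\eta^{1/3}.$$

This proves (7).

Let $\bar x$ be an accumulation point, and let $y$ attain $g(\bar x)$. For every $b$, we have $S(\bar x)\le S(x_b)$ and $F(y)\le F(\bar x)\le F(x_b)+r_b\mathbf 1$. Take $b=k_t$ and set $\pi_t=1-r_{k_{t+1}}/r_{k_t}\in(0,1)$. By (4), $\pi_tr_b\le2\eta^{1/3}\nu_b^{2/3}$. Lemma 2 with $\rho=r_b$ now gives

$$\pi_t\,g(\bar x)\le(c+2)E_t.$$

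Since $r_k\to0$, we have $\prod_t(1-\pi_t)=0$, and so $\sum_t\pi_t=\infty$. As $\sum_tE_t<\infty$, it follows that $g(\bar x)=0$. □

### 4.2. Two objectives

**Theorem 3.** *Let $m=2$, let all $\nu_k$ be positive, and let $0<\varepsilon\le LD^2$. Define*

$$\tau(a)=a+1+\left\lfloor\frac{2LD^2}{\min\{\varepsilon/2,\nu_a\}}\right\rfloor,$$

*and let $N$ be the result of applying $\tau$ to $0$ exactly $\lceil4L^2D^4/\varepsilon^2\rceil$ times. Then Algorithm 1 with the rule of Case II satisfies $\min_{k\le N}g(x_k)\le\varepsilon$.*

**Proof:** Write $\alpha_k\mathcal L_k=\omega_kf_1+(1-\omega_k)f_2$, where $\omega_k=(\frac12+\lambda_1^k)/(1+\Lambda_k)$. By (5),

$$\|\omega_k\nabla f_1(x)+(1-\omega_k)\nabla f_2(x)\|^2\le2L\Delta_k\quad\text{for }x\in\{x_k,x_{k+1}\}. \tag{8}$$

Orthogonality and (2) then give $\|Z_k\|^2\le2L\sum_j\Delta_j\le L^2D^2$.

Put $\delta=\varepsilon^2/(8LD^2)$ and $b=\tau(a)$. We claim that if $g(x_k)>\varepsilon$ for $a\le k\le b$, then $S(x_a)-S(x_b)>\delta$. Together with (2), this proves the theorem. Suppose instead that $S(x_a)-S(x_b)\le\delta$.

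*(a)* Suppose that $\frac12$ lies in the closed interval between $\omega_k$ and $\omega_{k+1}$ for some $a\le k\le b-2$. Then (8) gives $\|\nabla S(x_{k+1})\|\le\sqrt{2L\delta}$. By convexity, $g(x_{k+1})\le2D\sqrt{2L\delta}=\varepsilon$, a contradiction.

*(b)* Otherwise, after exchanging the objectives if necessary, $\omega_k>\frac12$ for all $a\le k<b$. The two constraints of (3) cannot both be active, because $S$ does not increase. Hence $\lambda^k_2=0$, $\lambda_1^k=\Lambda_k>0$ and $f_1(x_{k+1})=f_1(x_k)+\nu_k$ for these $k$.

Let $y$ attain $g(x_a)$, and put $\mu=\min\{\varepsilon/2,\nu_a\}$. Then $f_1(x_{k+1})-f_1(y)\ge\nu_a$, and (6) gives

$$G_k^{\mathrm T}(x_0-y)\ge\varepsilon-\delta+\Lambda_k\nu_a\ge\mu(1+\Lambda_k).$$

Multiplying by $\alpha_k$ and summing, we get $(b-a)\mu\le(Z_b-Z_a)^{\mathrm T}(x_0-y)\le2LD^2$. This contradicts the definition of $b$. □

## 5. Worst-case Examples

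**Theorem 4.** *Let $L,D>0$ and let $\nu$ be a tolerance sequence. Suppose that*

*(a) $m\ge3$ and $\sum_k\nu_k^{1/3}<\infty$, or*

*(b) $m=2$ and $\nu_k=0$ for some $k$.*

*Then there is $\varepsilon>0$, depending only on $\nu$, $L$ and $D$, with the following property. For every method, every $N$ and every $\beta\in(0,1)$, there are a $C^\infty$ problem in $\mathcal P(m,L,D)$ and a point $y^*$ such that:*

1. *$F(y^*)\le F(x_0)-\varepsilon\mathbf 1$.*
2. *With probability at least $1-\beta$, either (1) fails for some $k<N$, or*

$$F(y^*)\le F(x_k)\quad\text{and}\quad S(x_k)-S(y^*)\ge\varepsilon\qquad\text{for all }k\le N.$$

In case (a), the third objective rewards an increase of one variable $z$. This increase is blocked in successive stages, alternately by $f_1$ and $f_2$. Each stage contains a chain of coordinates that must be discovered one at a time. Its last coordinate can be discovered only where the other blocking objective is exactly zero. That objective can afterwards rise only by the tail of $\nu$, which is too little to bypass the next stage.

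Smoothed maxima of affine chains are a standard tool (Nemirovski and Yudin 1983, Guzmán and Nemirovski 2015). So is hiding coordinates by a random rotation (Woodworth and Srebro 2016, Carmon et al. 2020).

### 5.1. Construction

If $F\in\mathcal P(m,4,6)$ with $x_0=0$, then $x\mapsto\frac{LD^2}{144}F(6x/D)$ belongs to $\mathcal P(m,L,D)$. Conditions (a) and (b) are invariant under scaling of $\nu$. We may thus assume $L=4$, $D=6$ and $x_0=0$. Set

$$R=6+\sqrt{2\eta},\qquad \zeta=\frac1{4(R+1)}\le\frac1{28}.$$

**Lemma 3.** *There are a positive integer $n_0$ and a number $\sigma_0>0$ with the following property. For every $N$, they extend to integers $n_0,\dots,n_T$ and positive numbers $\sigma_0,\dots,\sigma_T$ such that $T\ge1$, $n_T\ge N$, $\sum_s\sigma_s\le\zeta/7$, and, for $1\le s\le T$,*

$$n_s\ge16n_{s-1},\qquad \frac12\le\frac{\sigma_s}{\sigma_{s-1}}\le2,\qquad r_{n_{s-1}}\le\frac{\sigma_s^3}{10n_s^2}. \tag{9}$$

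*In case (b), one can take $T=1$.*

**Proof:** In case (b), choose $n_0\ge1$ with $\nu_{n_0}=0$. Put $n_1=\max\{16n_0,N\}$ and $\sigma_0=\sigma_1=\zeta/14$.

In case (a), the numbers $b_t=16^t\nu_{16^t}^{1/3}$ are summable by Cauchy condensation. Monotonicity gives $r_{16^{s-1}}\le15\sum_{t\ge s-1}16^{-2t}b_t^3$ for $s\ge1$. Hence

$$e_s:=\big(10\cdot16^{2s}\,r_{16^{s-1}}\big)^{1/3}\le150^{1/3}\sum_{t\ge s-1}16^{2(s-t)/3}b_t,$$

and exchanging the order of summation shows that $\sum_se_s<\infty$. Define

$$\tilde\sigma_s=\sum_{t\ge1}2^{-|s-t|}(e_t+2^{-t}).$$

This sequence is positive and summable, satisfies $\tilde\sigma_s\ge e_s$, and has consecutive ratios in $[\frac12,2]$. Choose $s_0\ge1$ with $\sum_{s\ge s_0}\tilde\sigma_s\le\zeta/7$. Take $\sigma_s=\tilde\sigma_{s_0+s}$, $n_s=16^{s_0+s}$, and $T$ large enough. □

**Lemma 4.** *For every $\gamma>0$ and $q\ge1$, there is a convex $C^\infty$ function $\varphi_\gamma:\mathbb R^q\to\mathbb R$ such that:*

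1. *$\varphi_\gamma(t)\ge\max_jt_j$ and $\nabla^2\varphi_\gamma\preceq I/\gamma$.*
2. *$\partial_i\varphi_\gamma(t)=0$ whenever $t_i<\max_jt_j-2\gamma$.*
3. *If this inequality holds for all but one index, then $\varphi_\gamma(t)=\max_jt_j$.*

**Proof:** Let $\bar\varphi(t)$ be the maximum of $p^{\mathrm T}t+\frac\gamma2(1-\|p\|^2)$ over the unit simplex. It is convex and at least $\max_jt_j$. Its gradient is the projection of $t/\gamma$ onto the simplex, which is $1/\gamma$-Lipschitz in $t$.

The entries of this projection are $\max\{t_i-a,0\}/\gamma$ for some $a\ge\max_jt_j-\gamma$. They therefore vanish when $t_i\le\max_jt_j-\gamma$. If all but one vanish, then $\bar\varphi(t)=\max_jt_j$. Convolving $\bar\varphi$ with an even $C^\infty$ probability density supported in $[-\gamma/2,\gamma/2]^q$ gives all three properties. □

Fix $N$ and the sequences of Lemma 3, with $T=1$ in case (b). Put

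$$h_s=\frac{\sigma_s}{n_s},\qquad\gamma_s=\frac{h_s}{10},\qquad\kappa_s=\gamma_sh_s,\qquad z_1=1,\qquad z_{s+1}=z_s+7\sigma_s\ \ (s\ge1).$$

Then $z_{T+1}\le1+\zeta$, and the last inequality in (9) reads $r_{n_{s-1}}\le\kappa_s\sigma_s$.

Let $d=2+\sum_sn_s$. We write the coordinates of $\xi\in\mathbb R^d$, in order, as

$$w;\qquad \underbrace{\sqrt{h_0}\,u_{0,1},\dots,\sqrt{h_0}\,u_{0,n_0},\ z}_{\text{stage }0};\qquad \underbrace{\sqrt{h_s}\,u_{s,1},\dots,\sqrt{h_s}\,u_{s,n_s}}_{\text{stage }s}\quad(s=1,\dots,T).$$

With the convention $u_{0,n_0+1}=z$, each coordinate other than $w$ has an affine *link*:

$$\ell_{0,j}=-jh_0-u_{0,j},\qquad \ell_{s,j}=z-z_s-\sigma_s-jh_s-u_{s,j}\quad(s\ge1).$$

Define lists of affine functions by

$$\mathcal M_0=\{\zeta(\tfrac12-w)\},\qquad \mathcal M_s=\{z-z_s+2a:a\in\mathcal M_{s-1}\}\cup\{\ell_{s,1},\dots,\ell_{s,n_s}\}.$$

Their pointwise maxima $M_s$ satisfy

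$$M_s=\max\Big\{z-z_s+2M_{s-1},\ \max_j\ell_{s,j}\Big\}\qquad(s\ge1). \tag{10}$$

Set

$$P_s=\kappa_s\varphi_{\gamma_s}(0,\mathcal M_s),\qquad H=\kappa_0\varphi_{\gamma_0}(1-w,\ell_{0,1},\dots,\ell_{0,n_0+1}).$$

Since $2\gamma_s\le\sigma_s/5$, Lemma 4 gives

$$P_s\ge\kappa_s\max\{0,M_s\},\qquad P_s\equiv0\text{ near any point where }M_s\le-\sigma_s/4. \tag{11}$$

In case (a), define

$$\Phi_1=P_0+\sum_{s\text{ odd}}P_s,\qquad \Phi_2=P_0+\sum_{s\ge2\text{ even}}P_s,\qquad\Phi_3=\dots=\Phi_m=H.$$

In case (b), define $\Phi_1=P_0+P_1$ and $\Phi_2=H$. The components built from the $P_s$ are called *blocking objectives*.

Fix a $C^\infty$ function $\psi$ with $\psi=0$ on $[0,4]$, $0\le\psi''\le1$, and $\psi''=1$ on $[5,\infty)$. For a matrix $U\in\mathbb R^{n\times d}$ with orthonormal columns, let

$$f_i(x)=\begin{cases}\Phi_i(U^{\mathrm T}x)&\text{for blocking objectives},\\ H(U^{\mathrm T}x)+\psi(\|x\|)&\text{otherwise}.\end{cases} \tag{12}$$

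Finally, put $\varepsilon=\kappa_0\zeta/3$. This number does not depend on $N$.

**Lemma 5.** *Problem (12) belongs to $\mathcal P(m,4,6)$, and every sequence from $x_0=0$ that satisfies (1) stays in $B[0,R]$. There is a point $y^*$ with $F(y^*)\le F(0)-\varepsilon\mathbf 1$ such that*

$$z(U^{\mathrm T}x)\le1+\zeta\ \Longrightarrow\ F(y^*)\le F(x)\ \text{ and }\ S(x)-S(y^*)\ge\varepsilon. \tag{13}$$

**Proof:** All the functions are convex and $C^\infty$. We first bound their second derivatives along a direction $\dot\xi$.

For $t\ge1$, the element of $\mathcal M_s$ derived from $\ell_{t,j}$ has slope $(2^{s-t+1}-1)\dot z-2^{s-t}\dot u_{t,j}$. The square of this slope is at most $2\cdot4^{s-t}(4\dot z^2+\dot u_{t,j}^2)$. The element derived from $\mathcal M_0$ has squared slope at most $2\cdot4^s(\dot z^2+\dot w^2)$.

By Lemma 4, the second derivative of $P_s$ is at most $h_s$ times the sum of these squared slopes. From (9), $h_s\le h_{s-1}/8$, so $\sum_{s\ge t}4^{s-t}h_s\le2h_t$. The second derivative of $\sum_sP_s$ is therefore at most

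$$4h_0(\dot z^2+\dot w^2)+\sum_{t\ge1}\Big(16\sigma_t\dot z^2+4\sum_jh_t\dot u_{t,j}^2\Big)\le4\|\dot\xi\|^2.$$

By convexity of each $P_s$, this bound holds for each blocking objective. The second derivative of $H$ is at most $h_0(\dot w^2+\dot z^2+\sum_{j\le n_0}\dot u_{0,j}^2)\le\|\dot\xi\|^2$. The Hessian of $\psi(\|x\|)$ has eigenvalues $\psi''(\|x\|)$ and $\psi'(\|x\|)/\|x\|$, both in $[0,1]$. So Assumption 1 holds with $L=4$.

At the origin, $M_s\le-1+\zeta$ for all $s\ge1$. Thus each blocking objective equals $\kappa_0\zeta/2$ there, and $f_m(0)=\kappa_0$. Since $H\ge\kappa_0(1-w)$ and $\kappa_0\le1/100$, for $\|x\|\ge6$ we have

$$f_m(x)-f_m(0)\ge\tfrac12(\|x\|-5)^2-\kappa_0\|x\|>\kappa_0+\tfrac12(\|x\|-6)^2.$$

The blocking objectives are nonnegative, so $S(x)\le S(0)$ implies $f_m(x)-f_m(0)\le\kappa_0$. Hence $\Omega\subset B[0,6]$. Likewise, (1) implies $f_m(x_k)-f_m(0)\le\eta$, and hence $\|x_k\|\le R$.

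Let $\xi^*$ have $w=3$, $z=1+2\zeta$, and $u_{s,j}=3$ for all $s$ and $j\le n_s$. Put $y^*=U\xi^*$. Then $\|y^*\|^2=9+(1+2\zeta)^2+9\sum_s\sigma_s<16$, so $\psi(\|y^*\|)=0$. Induction in (10) gives $M_s(\xi^*)\le-2\zeta$ for all $s$. By (11), the blocking objectives vanish at $y^*$.

Item 3 of Lemma 4 gives $H(\xi^*)=\kappa_0\ell_{0,n_0+1}(\xi^*)$, while $H\ge\kappa_0\ell_{0,n_0+1}$ everywhere. Thus $z(U^{\mathrm T}x)\le1+\zeta$ implies $f_m(x)-f_m(y^*)\ge\kappa_0\zeta$. At least one third of the objectives equal $f_m$, which proves (13). At $x=0$, every objective exceeds its value at $y^*$ by at least $\kappa_0\zeta/2\ge\varepsilon$. □

### 5.2. Discovery of the coordinates

Let $\theta=\min_s\gamma_s\sqrt{h_s}$. For $1\le J<d$, call the coordinates after the first $J$ *hidden*. Call $\xi$ *$J$-quiet* if all its hidden coordinates have absolute value at most $\theta$. In that case $|u_{s,j}|\le\gamma_s$ for every hidden coordinate, including $u_{0,n_0+1}=z$ if it is hidden.

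The *active term* of stage $s$ is $H$ if $s=0$, and $P_s$ if $s\ge1$. A point *exposes* a coordinate of stage $s$ if, at that point, the link of the coordinate is within $2\gamma_s$ of the largest argument of the active term.

**Lemma 6.** *Let $\xi$ be $J$-quiet with $\|\xi\|\le R$, and let coordinate $J+1$ belong to stage $s$. If $s\ge1$, suppose also that $P_s(\xi)\le\kappa_s\sigma_s$. Then:*

1. *$z\le1+\zeta$, and $P_t$ vanishes near $\xi$ for all $t>s$.*
2. *Near $\xi$, $\Phi$ depends only on the first $J+1$ coordinates. It depends only on the first $J$ unless $\xi$ exposes coordinate $J+1$.*
3. *If coordinate $J+1$ is the last of stage $s$ and $\xi$ exposes it, then $P_0(\xi)=0$ and $P_t(\xi)=0$ for all $t\ne s$.*

**Proof:** We first prove item 1. If $s=0$, then $|z|\le\gamma_0$ and $M_0\le\zeta(R+\frac12)\le\frac14$. Hence $z-z_1+2M_0\le\gamma_0-\frac12\le-\sigma_0$.

If $s\ge1$, then (11) gives $M_s\le\sigma_s$. The last coordinate of stage $s$ is hidden, so $\ell_{s,n_s}\le\sigma_s$ implies $z\le z_s+4\sigma_s$. In both cases,

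$$z\le z_{s+1}\le1+\zeta,\qquad z-z_{s+1}+2M_s\le-\sigma_s.$$

For $t>s$, all links $\ell_{t,j}$ are then at most $-\sigma_t$. For $t>s+1$, we also have $z-z_t\le-7\sigma_{t-1}\le-\sigma_t$. Induction in (10), with (9), gives $M_t\le-\sigma_t/2$ for all $t>s$. Now (11) proves item 1.

For item 2, the terms $P_t$ with $t>s$ vanish near $\xi$. Among the remaining terms, only the active one involves hidden coordinates, and each of these enters it only through its own link. A link after that of coordinate $J+1$ lies below the latter by at least $h_s-2\gamma_s=8\gamma_s$. By item 2 of Lemma 4, it has no effect near $\xi$. The same is true of the link of coordinate $J+1$ unless that coordinate is exposed.

For item 3, it remains to treat $P_0$ and the terms with $t<s$. If $s=0$, exposure of $z$ gives $1-w\le\ell_{0,n_0+1}+2\gamma_0<0$. Hence $M_0\le-\zeta/2$, and $P_0(\xi)=0$ by (11).

If $s\ge1$, exposure gives

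$$\max\{0,\ z-z_s+2M_{s-1}\}\le\ell_{s,n_s}+2\gamma_s\le z-z_s-\sigma_s.$$

Thus $z\ge z_s$ and $M_{s-1}\le-\sigma_s/2\le-\sigma_{s-1}/4$. Whenever $1\le t<s$ and $M_t\le0$, (10) gives $2M_{t-1}\le z_t-z\le-\sigma_t$, so $M_{t-1}\le-\sigma_{t-1}/4$. By downward induction and (11), $P_t(\xi)=0$ for all $t<s$. □

**Lemma 7.** *Let $\xi_0,\dots,\xi_K\in B[0,R]$, where $K\le N$, and suppose that the blocking objectives satisfy (1) along this sequence. Put $J_0=1$. Put $J_{k+1}=J_k+1$ if $\xi_k$ exposes coordinate $J_k+1$, and $J_{k+1}=J_k$ otherwise. Suppose that each $\xi_k$ is $J_k$-quiet. Then, for every $k\le K$, we have $z(\xi_k)\le1+\zeta$, and near $\xi_k$ the map $\Phi$ depends only on the first $J_{k+1}$ coordinates.*

**Proof:** Note that $J_k\le k+1<d$. We show by induction that Lemma 6 applies to $\xi_k$ with $J=J_k$. Let coordinate $J_k+1$ belong to stage $s$. There is nothing to check if $s=0$.

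If $s\ge1$, the counter reached the last coordinate of stage $s-1$ through an exposure by some $\xi_i$ with $i<k$. That coordinate has index at least $n_{s-1}+2$, and $J_{i+1}\le i+2$. Hence $i\ge n_{s-1}$.

The blocking objective that contains $P_s$ does not contain $P_{s-1}$, unless $s=1$. In either case, item 3 of Lemma 6 shows that this objective is zero at $\xi_i$. By (1) and (9),

$$P_s(\xi_k)\le r_i\le r_{n_{s-1}}\le\kappa_s\sigma_s.$$

So Lemma 6 applies to $\xi_k$, and its items 1 and 2 give the claims. □

### 5.3. Proof of Theorem 4

Fix a method and let $Q=\sum_{k<N}q_k$. Take $n>Q+d$, and draw $U$ uniformly among the $n\times d$ matrices with orthonormal columns, independently of the seed.

We first define a simulated run of $N$ iterations, together with a record. The record initially contains the seed and the first column of $U$. Whenever a vector $v$ is named, $U^{\mathrm T}v$ is recorded. The record thus determines the restriction of $F$ to the searched space, and it determines $\xi_k=U^{\mathrm T}x_k$.

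At the start of iteration $k$, compute $J_{k+1}$ as in Lemma 7 and record the first $J_{k+1}$ columns of $U$. Let $\bar U$ be $U$ with the other columns replaced by zero. Give the method the derivatives at $x_k$ of (12) with $U^{\mathrm T}x$ replaced by $\xi_k+\bar U^{\mathrm T}(x-x_k)$. All answers are then functions of the record. The rules of the method are extended arbitrarily to answers that no problem produces.

Let $W$ be the current span of the named vectors and the recorded columns. If an orthogonal map $O$ fixes $W$ pointwise, then replacing $U$ by $OU$ leaves the record unchanged and preserves the uniform distribution. So, conditionally on the record, the law of $U$ is invariant under all such maps.

Whenever a named vector lies outside $W$, normalize its component orthogonal to $W$. This produces at most $Q$ orthonormal vectors $v_1,v_2,\dots$. Each $v_j$ is determined by the record just before $U^{\mathrm T}v_j$ is disclosed. By the invariance, the conditional mean of $\|U^{\mathrm T}v\|^2$ is the same for all unit vectors $v\perp W$. The sum of these means over an orthonormal basis of $W^\perp$ is at most $d$. Therefore

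$$\mathbb E\sum_j\|U^{\mathrm T}v_j\|^2\le\frac{Qd}{n-Q-d}.$$

Put $\vartheta=\theta/(2R)\le\frac12$. By Markov's inequality, for large $n$ the event

$$\sum_j\|U^{\mathrm T}v_j\|^2\le\vartheta^2 \tag{14}$$

has probability at least $1-\beta$. Assume that it occurs.

Each simulated iterate can be written as $x_k=a+b$, where $a$ lies in the span of the $v_j$ and $b$ lies in the span of the first $J_k$ columns. By (14), $\|U^{\mathrm T}a\|\le\vartheta\|a\|$, and so

$$\|x_k\|\ge\|(I-UU^{\mathrm T})a\|\ge\|a\|/2.$$

The coordinates of $\xi_k$ after the first $J_k$ equal those of $U^{\mathrm T}a$. If $\|x_k\|\le R$, they are at most $2R\vartheta=\theta$ in absolute value. Thus $\xi_k$ is $J_k$-quiet whenever $\|x_k\|\le R$.

Suppose now that the true run satisfies (1) for all $k<N$. By Lemma 5 it stays in $B[0,R]$. If it agrees with the simulated run up to the choice of $x_k$, then Lemma 7 applies to $\xi_0,\dots,\xi_k$. The simulated derivatives at $x_k$ are then the true ones, and the two runs agree up to the choice of $x_{k+1}$. By induction they agree up to $x_N$, and $z(\xi_k)\le1+\zeta$ for all $k\le N$. Implication (13) gives the inequalities in item 2 of the theorem.

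Thus item 2 holds with probability at least $1-\beta$ over $U$ and the seed. By averaging, it holds with at least this probability for some fixed $U$. Item 1 is part of Lemma 5. □

Taking $\beta<1/2$ and target accuracy $\varepsilon/2$ shows that $\nu$ is not sufficient in cases (a) and (b). This completes the proof of Theorem 1.

## 6. Conclusions

For smooth convex problems and the methods of Definition 1, a dimension-free guarantee for the Pareto gap is incompatible with common descent. Some relaxation of the descent test, such as the one adopted in the descent-direction-constrained method, is therefore needed for such a guarantee even in exact arithmetic. Among nonincreasing summable tolerances, the required relaxation is positivity for two objectives and divergence of $\sum_k\nu_k^{1/3}$ for three or more. Higher derivatives and randomization do not move either threshold.

The dimension of our examples grows with the number of iterations, so they do not exclude asymptotic convergence on a fixed problem. The upper bounds count iterations and assume that (3) is solved exactly. We do not claim that the rates in Theorems 2 and 3 are optimal. Their sharp order, and whether line searches alone can attain the cube-root threshold, remain open.

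## References

Anonymous (n.d.) A descent-direction-constrained method for multiobjective optimization. Manuscript submitted to an INFORMS journal.

Benson, H. P. (1978) Existence of efficient solutions for vector maximization problems. *Journal of Optimization Theory and Applications*, 26:569–580.

Carmon, Y., J. C. Duchi, O. Hinder, A. Sidford (2020) Lower bounds for finding stationary points I. *Mathematical Programming*, 184:71–120.

Drori, Y., A. B. Taylor (2020) Efficient first-order methods for convex minimization: a constructive approach. *Mathematical Programming*, 184:183–220.

Fliege, J., L. M. Graña Drummond, B. F. Svaiter (2009) Newton's method for multiobjective optimization. *SIAM Journal on Optimization*, 20(2):602–626.

Fliege, J., B. F. Svaiter (2000) Steepest descent methods for multicriteria optimization. *Mathematical Methods of Operations Research*, 51:479–494.

Fliege, J., A. I. F. Vaz, L. N. Vicente (2019) Complexity of gradient descent for multiobjective optimization. *Optimization Methods and Software*, 34(5):949–959.

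Guzmán, C., A. Nemirovski (2015) On lower complexity bounds for large-scale smooth convex optimization. *Journal of Complexity*, 31(1):1–14.

Hu, Z., K. Ho, Y. Yu (2026) A unified framework for gradient aggregation in multi-objective optimization. arXiv:2605.30452.

Miettinen, K. (1999) *Nonlinear Multiobjective Optimization*. Kluwer, Boston.

Narkiss, G., M. Zibulevsky (2005) Sequential subspace optimization method for large-scale unconstrained problems. Technical report, Technion.

Nemirovski, A., D. Yudin (1983) *Problem Complexity and Method Efficiency in Optimization*. Wiley, New York.

Nesterov, Y. (2018) *Lectures on Convex Optimization*, 2nd ed. Springer, Cham.

Pinheiro, M. E., G. N. Grapiglia (2024) Universal nonmonotone line search method for nonconvex multiobjective optimization problems with convex constraints. arXiv:2411.09466.

Sampaio, P. R. (2025) Complexity bounds for smooth multiobjective optimization. arXiv:2509.13550.

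Tanabe, H., E. H. Fukuda, N. Yamashita (2023) An accelerated proximal gradient method for multiobjective optimization. *Computational Optimization and Applications*, 86:421–455.

Woodworth, B., N. Srebro (2016) Tight complexity bounds for optimizing composite objectives. *Advances in Neural Information Processing Systems*, 29.

Wu, Y., Y. Wang, Y. Hu (2026) Global $o(1/k^2)$ merit complexity of regularized Newton methods for convex multiobjective optimization. arXiv:2606.30250.

Zhang, H., L. Chen, J. Xu, J. Zhang (2024) Functionally constrained algorithm solves convex simple bilevel problems. arXiv:2409.06530.
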